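\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Time Scales of Deterministic SIR Epidemics over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Mohagheghi, Zampieri, and Bullo proved that the effective reproduction number of the SIR model over a strongly connected network eventually drops below one, and that the infection then vanishes. We give optimal quantitative forms of both statements. Suppose that the initial ratio of infected to susceptible individuals is at least $\eps>0$ at every node. We show that the reproduction number of the network never exceeds the upper envelope of those of an explicit family of scalar epidemics, and that this bound is the best possible. In particular, the threshold is reached within $0.938/\sqrt\eps$ mean infectious periods, whatever the network and the infection rate. Under the same assumption, the infected fraction at every node is at most $\sech^2(\kappa t/2)$ after $t$ such periods, with an optimal exponent $\kappa\sim\sqrt{2\eps}$. When some nodes start without infection, we bound the threshold time in terms of the diameter and the weakest link. For unweighted graphs with $n$ nodes and one half-infected node, its worst-case value is $n^{(1/2+o(1))n}$.
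\end{abstract}

\section{Introduction}

\subsection{Motivation and problem description}
An epidemic has a growing phase, which ends when the effective reproduction number $R(t)$ reaches one, and a declining phase. In the scalar susceptible-infected-recovered (SIR) model, the length of the first phase is an explicit integral. No such formula is available over a general network, where different regions may be at different stages of the epidemic at the same time.

Since contact networks are large and poorly known, it is useful to have estimates that involve only a few aggregate quantities. We address three questions. How large can $R(t)$ be at a given time? How long can the growing phase last? How much infection can remain at a node at a given time?

\subsection{Literature review}
Kermack and McKendrick~\cite{KM} approximate the scalar model near the threshold by a Riccati equation, and obtain an epidemic curve of $\sech^2$ shape. Hynd et al.~\cite{HIP} estimate the peak time and the extinction time of the scalar model.

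Our starting point is the main SIR theorem of Mei et al.~\cite[Theorem~7]{MMZB}. It asserts that $R(t)$ decreases and is eventually below one, and that the infection vanishes. It also gives one weighted average of the infected fractions that grows for small times if $R(0)>1$, and another that decays exponentially once $R(t)<1$. No estimate is given for the crossing time, and the decay rate is expressed through the unknown trajectory. The same authors prove the convergence, without a rate, of an iteration for the asymptotic state~\cite[Theorem~8]{MMZB}.

Magal et al.~\cite{MSW} study the final size for reducible as well as irreducible networks. Almeida et al.~\cite{ABNPV} prove exponential convergence for a trait-structured model, at a rate that depends on the model. Borgs et al.~\cite{BHI} use the crossing of the threshold to prove a law of large numbers on a fixed stochastic block model, with constants that are uniform over compact sets of initial conditions. Bizzotto et al.~\cite{BBB} give sharp bounds on the basic reproduction number and on the final size when only row or column sums are known. Their point of view is close to ours, but their bounds do not involve time. Alutto et al.~\cite{ACCF} analyze the transient for contact matrices of rank one, for which they find a unimodal weighted average of the infected fractions.

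Bounds that hold over all graphs have been studied for other spreading models: see Fibich and Levin~\cite{FL} for the Bass model, and Persoons et al.~\cite{PSPV} and the recent note~\cite{NIMFA} for the SIS model. We are not aware of earlier network-independent bounds on the threshold time or the decay of the network SIR model.

We rely on three classical tools: the spectral inequality of Friedland and Karlin~\cite{FK}, the comparison theorem for cooperative systems~\cite{Smith}, and Krasnosel'skii's method of comparing a vector with multiples of the fixed point of a concave map~\cite{Kras}.

\subsection{Statement of Contribution}
Assume first that every node starts with a ratio of infected to susceptible individuals of at least $\eps>0$. Our main result, Theorem~\ref{thm:main}, bounds $R(t)$ by the envelope of the scalar epidemics whose initial reproduction numbers lie between the smallest local reproduction number $d$ and $R(0)$. For every choice of $\eps$, $d$, and $R(0)$, it identifies the exact supremum over all networks of $R(t)$ and of the threshold time. This time is always $O(\eps^{-1/2})$, with an explicit optimal constant, and it is $O(\log(1/\eps))$ for fixed $d>1$.

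Under the same assumption, Theorem~\ref{thm:decay} bounds the distance of every node from its asymptotic state by $\sech^2(\kappa t/2)$, where $\kappa$ depends only on $\eps$. The exponent is optimal for every $\eps$, and the whole profile is optimal over digraphs as $\eps\to0$. The same function bounds the error of the iteration in~\cite{MMZB}.

Next, we allow nodes without initial infection. Theorem~\ref{thm:outbreak} shows that, if $R(0)>1$, a single weighted average increases up to the threshold time and decreases afterwards, for contact matrices of any rank. The weights depend on the initial condition, and this is unavoidable unless the rank is one. Theorem~\ref{thm:source} bounds the threshold time explicitly and shows that the bound must now depend on the network.

Finally, Theorem~\ref{thm:ext} carries the network-independent trajectory bounds over to node-dependent recovery rates. It also gives a form of the comparison for an arbitrary common infectivity profile.

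\subsection{Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:R} contains the comparison theorem, Section~\ref{sec:outbreak} treats general initial conditions, and Section~\ref{sec:decay} treats convergence. Extensions are in Section~\ref{sec:ext}, and Section~\ref{sec:concl} concludes.

\section{Model Set-Up and Notations}\label{sec:setup}

\emph{a) Notations:} Vector inequalities are entrywise. We write $z\gg0$ if all entries of $z$ are positive, and $z>0$ if $z\ge0$ and $z\ne0$. The vector of ones is $\one$, and $e_j$ is the $j$th basis vector. The spectral radius of a nonnegative matrix $B$ is $\lmax(B)$.

\emph{b) Contact Network and Dynamics:} Let $A$ be the adjacency matrix of a strongly connected weighted digraph on $n$ nodes. Self-loops are allowed, and $A>0$ if $n=1$. Let $\beta>0$ and $\gamma>0$ be the infection and recovery rates. \emph{Time is measured in units of $1/\gamma$ throughout.} With $K=(\beta/\gamma)A$, the susceptible, infected, and recovered fractions obey
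\begin{equation}\label{eq:sir}
\dot s=-\diag(s)Kx,\qquad \dot x=\diag(s)Kx-x,\qquad \dot r=x .
\end{equation}
Initial conditions always satisfy $s(0)\gg0$, $x(0)>0$, $r(0)\ge0$, and $s(0)+x(0)+r(0)=\one$. Define
\[
R(t)=\lmax\big(\diag(s(t))K\big),\qquad
\tau=\min\{t\ge0: R(t)\le1\},\qquad
d=\min_i\,(Ks(0))_i .
\]
We call $\tau$ the \emph{threshold time}. Since $d$ is the least row sum of $K\diag(s(0))$, we have $0<d\le R(0)$. We use the following facts from~\cite[Theorem~7]{MMZB}: $s(t),x(t)\gg0$ for $t>0$; the functions $s_i$ and $R$ are strictly decreasing; $\tau$ is finite; and $x(t)\to0$.

\emph{c) Cumulative Form:} Put $y=r-r(0)$. Then $s_i=s_i(0)e^{-(Ky)_i}$ and
\begin{equation}\label{eq:cum}
\dot y=C(y)-y,\qquad C_i(y)=x_i(0)+s_i(0)\big(1-e^{-(Ky)_i}\big).
\end{equation}
The limit $y^*=r(\infty)-r(0)\gg0$ is a fixed point of $C$. The map $C$ preserves order, so the comparison theorem~\cite[Chapter~3]{Smith} applies: if $\dot z\le C(z)-z$, $\dot{\bar z}\ge C(\bar z)-\bar z$, and $z(t_0)\le\bar z(t_0)$, then $z(t)\le\bar z(t)$ for all $t\ge t_0$.

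\emph{d) Geometric Means:} Let $B$ be irreducible and nonnegative, with right and left Perron vectors $u$ and $v$. Its \emph{Perron weights} are $p_i=u_iv_i/(v^\top u)$, and the associated geometric mean is $G(z)=\prod_i z_i^{p_i}$. The next lemma is due to Friedland and Karlin~\cite{FK}; we include its short proof.

\begin{lemma}[Friedland--Karlin inequalities]\label{lem:FK}
For all $z\ge0$ and $h\gg0$,
\[
G(Bz)\ge\lmax(B)\,G(z),\qquad \lmax(\diag(h)B)\ge G(h)\,\lmax(B).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lmax(B)$. The matrix $P_{ij}=B_{ij}u_j/(\lambda u_i)$ is row-stochastic and $p^\top P=p^\top$. For $z\gg0$, concavity of the logarithm gives
$\log\big((Bz)_i/(\lambda u_i)\big)\ge\sum_jP_{ij}\log(z_j/u_j)$.
Averaging with weights $p_i$ proves the first inequality, which extends to $z\ge0$ by continuity. If $z\gg0$ and $\diag(h)Bz=\mu z$, then $\mu G(z)=G(h)G(Bz)\ge G(h)\lambda G(z)$. This proves the second.
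\end{proof}

\section{Effective Reproduction Number}\label{sec:R}
We first estimate the threshold time of the scalar model, and then compare the network model with it.

\subsection{Scalar SIR model}
Let $n=1$, $R(0)=\rho$, and $x(0)/s(0)=\eps$. Denote the reproduction number by $R_{\rho,\eps}(t)$ and the threshold time by $\tau_{\rho,\eps}$. By~\eqref{eq:cum}, the function $w=Ky$ satisfies
\begin{equation}\label{eq:scalar}
\dot w=\rho\,(\eps+1-e^{-w})-w,\qquad w(0)=0,\qquad R_{\rho,\eps}(t)=\rho e^{-w(t)}.
\end{equation}
Thus $\tau_{\rho,\eps}=0$ for $\rho\le1$, while for $\rho>1$
\begin{equation}\label{eq:tauscalar}
\tau_{\rho,\eps}=\int_0^{\log\rho}\frac{dw}{\rho(\eps+1-e^{-w})-w}.
\end{equation}
Let $L=\max_{\xi>0}\xi/\cosh\xi=0.66274\ldots$ be the Laplace limit constant. The following lemma turns the quadratic approximation of~\cite{KM} into two-sided bounds.

\begin{lemma}[Threshold time of the scalar model]\label{lem:scalar}
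Let $\eps>0$ and $\rho>1$, and write $\log\rho=\sqrt{2\eps}\,\sinh\xi$. Then
\[
\frac1\rho\sqrt{\frac2\eps}\,\frac{\xi}{\cosh\xi}\;\le\;\tau_{\rho,\eps}\;\le\;\sqrt{\frac2\eps}\,\frac{\xi}{\cosh\xi}.
\]
Consequently:
\begin{enumerate}
\item $\sup_\rho\tau_{\rho,\eps}\le L\sqrt{2/\eps}$, and the ratio of the two sides tends to $1$ as $\eps\to0$;
\item if $\rho\ge\rho_0>1$, then $\tau_{\rho,\eps}\le\frac{2}{\log\rho_0}\arsinh\frac{\log\rho_0}{\sqrt{2\eps}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=\log\rho$ and $z=a-w$. The denominator in~\eqref{eq:tauscalar} equals $\rho\eps+\int_z^a(e^q-1)\,dq$. Since $q\le e^q-1\le\rho q$ on $[0,a]$, it lies between $\eps+(a^2-z^2)/2$ and $\rho$ times this quantity. The two bounds now follow from
\[
\int_0^a\frac{dz}{\eps+(a^2-z^2)/2}=\sqrt{\frac2\eps}\,\frac{\xi}{\cosh\xi}.
\]
For the limit in (i), fix the maximizing $\xi$ and note that $\rho\to1$ as $\eps\to0$. For (ii), bound $\xi/\cosh\xi$ by the decreasing function $\xi/\sinh\xi$.
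\end{proof}

\subsection{Network SIR model}

\begin{theorem}[Comparison of the network model with the scalar model]\label{thm:main}
Consider the model~\eqref{eq:sir} over a strongly connected digraph, with $x(0)\ge\eps s(0)$ for some $\eps>0$.
\begin{enumerate}
\item For all $t\ge0$,
\begin{equation}\label{eq:envelope}
R(t)\le\max_{d\le\rho\le R(0)}R_{\rho,\eps}(t).
\end{equation}
\item The threshold time satisfies
\begin{equation}\label{eq:taubound}
\tau\le\max_{d\le\rho\le R(0)}\tau_{\rho,\eps}.
\end{equation}
In particular, $\tau\le L\sqrt{2/\eps}<0.938/\sqrt\eps$. If $d>1$, then also $\tau\le\frac{2}{\log d}\arsinh\frac{\log d}{\sqrt{2\eps}}$.
\item Prescribe any values $\eps>0$, $0<d\le R(0)$, and $t\ge0$. The right-hand sides of~\eqref{eq:envelope} and~\eqref{eq:taubound} are the suprema of $R(t)$ and of $\tau$ over all networks and initial conditions with these values. Undirected networks with at most three nodes suffice.
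\end{enumerate}
\end{theorem}

One cannot simply compare the network with the scalar epidemic that has the same $R(0)$. For fixed $d\le1<R(0)$ and small $\eps$, that epidemic reaches the threshold in time $O(\log(1/\eps))$. By statement (iii) and Lemma~\ref{lem:scalar}, some networks need time $(1-o(1))L\sqrt{2/\eps}$.

The proof takes two lemmas. In the first, we fix a terminal time $T$ and average the entire past of the trajectory geometrically, using the Perron weights at time $T$. The averages satisfy the scalar SIR equations as inequalities.

\begin{lemma}[Averaging with terminal weights]\label{lem:avg}
Let $x(0)\ge\eps s(0)$ with $\eps>0$, and let $T\ge0$. Let $G$ be the geometric mean associated with $\diag(s(T))K$. Define
\[
k=\frac{R(T)}{G(s(T))},\qquad U(t)=k\int_0^tG(x(t'))\,dt',\qquad \hat\rho=R(T)e^{U(T)}.
\]
Then $\hat\rho\le R(0)$ and $R(T)\le R_{\hat\rho,\eps}(T)$.
\end{lemma}

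\begin{proof}
Let $p$ be the weights of $G$. Set $Q=kG(s)$ and $Y=kG(x)=\dot U$, so that $Q(T)=R(T)$. Lemma~\ref{lem:FK} gives
\begin{equation}\label{eq:FKK}
G(Kz)\ge kG(z)\quad\text{for all }z\ge0,\qquad\text{and}\qquad R(0)\ge Q(0).
\end{equation}
By the inequality of arithmetic and geometric means and~\eqref{eq:FKK},
\begin{align}
-\dot Q/Q&=\sum_ip_i(Kx)_i\ge G(Kx)\ge Y,\label{eq:Q}\\
\dot Y/Y&=\sum_ip_i\frac{s_i(Kx)_i}{x_i}-1\ge\frac{G(s)G(Kx)}{G(x)}-1\ge Q-1.\label{eq:Y}
\end{align}
Integrating~\eqref{eq:Q} over $[t,T]$ yields
\begin{equation}\label{eq:Qlow}
Q(t)\ge R(T)e^{U(T)-U(t)}=\hat\rho e^{-U(t)},\qquad 0\le t\le T.
\end{equation}
In particular, $\hat\rho\le Q(0)\le R(0)$ and $\dot U(0)\ge\eps Q(0)\ge\eps\hat\rho$. From~\eqref{eq:Y} and~\eqref{eq:Qlow} we get $\ddot U\ge(\hat\rho e^{-U}-1)\dot U$ on $[0,T]$. Integration over $[0,t]$ gives
\[
\dot U\ge\hat\rho\,(\eps+1-e^{-U})-U,\qquad U(0)=0.
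\]
Hence $U\ge w$ on $[0,T]$, where $w$ solves~\eqref{eq:scalar} with $\rho=\hat\rho$. Therefore $R(T)=\hat\rho e^{-U(T)}\le R_{\hat\rho,\eps}(T)$.
\end{proof}

The number $\hat\rho$ need not be at least $d$. The second lemma supplies this lower limit by deforming the network trajectory into a scalar one. We allow a later starting time, for use in Section~\ref{sec:outbreak}.

\begin{lemma}[Restriction of the parameter range]\label{lem:range}
Let $x(0)\ge\eps s(0)$ with $\eps\ge0$. Let $t_0\ge0$ and $w_0\ge0$ satisfy
\[
y(t_0)\ge\frac{w_0}{d}\,s(0)\qquad\text{and}\qquad
\eps':=e^{w_0}\Big(\eps+1-e^{-w_0}-\frac{w_0}{d}\Big)>0 .
\]
Then for every $T\ge t_0$ there exists $\rho\in[de^{-w_0},R(0)]$ such that $R(T)\le R_{\rho,\eps'}(T-t_0)$.
\end{lemma}

\begin{proof}
Let $w$ solve $\dot w=d(\eps+1-e^{-w})-w$ with $w(t_0)=w_0$. The equation is scalar and autonomous and $\dot w(t_0)>0$, so $\dot w>0$ at all later times. For $\sigma\in[t_0,T]$ put
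\[
\rho_\sigma=de^{-w(\sigma)},\qquad \eps_\sigma=\dot w(\sigma)/\rho_\sigma .
\]
Note that $\eps_{t_0}=\eps'$. The function $t\mapsto w(\sigma+t)-w(\sigma)$ solves~\eqref{eq:scalar} with parameters $(\rho_\sigma,\eps_\sigma)$. Therefore
\begin{equation}\label{eq:semigroup}
R_{\rho_\sigma,\eps_\sigma}(T-\sigma)=\rho_T\qquad\text{for all }\sigma\in[t_0,T].
\end{equation}
Let $z=(w/d)s(0)$. By the definition of $d$ we have $Kz\ge w\one$, and so
\begin{equation}\label{eq:sub}
C(z)-z\ge\big(\eps+1-e^{-w}-w/d\big)s(0)=(\dot w/d)\,s(0)=\dot z .
\end{equation}
By comparison, $z\le y$ on $[t_0,T]$.

Let $y^\sigma$ solve~\eqref{eq:cum} on $[\sigma,T]$ with $y^\sigma(\sigma)=z(\sigma)$. Put
\[
s^\sigma_i=s_i(0)e^{-(Ky^\sigma)_i},\qquad x^\sigma=C(y^\sigma)-y^\sigma,\qquad r^\sigma=r(0)+y^\sigma .
\]
These functions sum to $\one$ and solve~\eqref{eq:sir}. Let $R^\sigma$ be their reproduction number. At time $\sigma$ we have $s^\sigma\le e^{-w}s(0)$ and, by~\eqref{eq:sub}, $x^\sigma\ge(\dot w/d)s(0)$. Thus $x^\sigma(\sigma)\ge\eps_\sigma s^\sigma(\sigma)$ and $R^\sigma(\sigma)\le R(0)$. Moreover, $y^\sigma\le y$ by comparison, so $R(T)\le R^\sigma(T)$.

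Apply Lemma~\ref{lem:avg} to this trajectory on $[\sigma,T]$. It produces a number $\hat\rho_\sigma\le R(0)$ with
\begin{equation}\label{eq:family}
R(T)\le R_{\hat\rho_\sigma,\eps_\sigma}(T-\sigma).
\end{equation}
The formula in that lemma shows that $\hat\rho_\sigma$ is continuous in $\sigma$, because the trajectory is continuous in $\sigma$ and the Perron root and weights of an irreducible matrix are continuous in its entries.

If $\hat\rho_{t_0}\ge\rho_{t_0}$, take $\rho=\hat\rho_{t_0}$ and use~\eqref{eq:family}. Otherwise we claim that $R(T)\le\rho_T$, so that $\rho=\rho_{t_0}$ works by~\eqref{eq:semigroup}. If $\hat\rho_T\le\rho_T$, the claim follows from~\eqref{eq:family} with $\sigma=T$. If $\hat\rho_T>\rho_T$, the intermediate value theorem gives a $\sigma$ with $\hat\rho_\sigma=\rho_\sigma$. The claim then follows from~\eqref{eq:family} and~\eqref{eq:semigroup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
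(i) Apply Lemma~\ref{lem:range} with $t_0=w_0=0$, for which $\eps'=\eps$.

(ii) Each $R_{\rho,\eps}$ is decreasing. Hence the right-hand side of~\eqref{eq:envelope} is at most $1$ when $t$ equals the right-hand side of~\eqref{eq:taubound}. The explicit bounds follow from Lemma~\ref{lem:scalar}.

(iii) Write $\bar\rho$ for the prescribed value of $R(0)$. If $d=\bar\rho$, the scalar model attains both bounds. Otherwise fix $\rho\in[d,\bar\rho]$. For small $h\ge0$ define the symmetric matrix
\[
M_h=dI_3+c_h\Big(\diag(0,\rho-d,\bar\rho-d)+h(\one\one^\top-3I_3)\Big),
\]
where $c_h>0$ is chosen so that the largest eigenvalue is $\bar\rho$. Then $c_h\to c_0=1$ as $h\to0$. For small $h>0$, the entries of $M_h$ are positive and its least row sum is $d$. The choice
\[
K=(1+\eps)M_h,\qquad s(0)=\one/(1+\eps),\qquad x(0)=\eps s(0)
\]
therefore has the prescribed values. At $h=0$ the nodes are decoupled and $R(t)\ge R_{\rho,\eps}(t)$. By continuous dependence, $\lim_{h\to0}R(t)\ge R_{\rho,\eps}(t)$ for each $t$. If $t<\tau_{\rho,\eps}$, this limit exceeds $1$, so $\tau>t$ for small $h$. Since $\rho$ was arbitrary, both claims follow.
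\end{proof}

\section{Outbreaks from General Initial Conditions}\label{sec:outbreak}
In this section $x(0)$ may have zero entries. We first show that $\tau$ is the time of an actual epidemic peak, and then estimate it. A function is \emph{unimodal} if it is first nondecreasing and then nonincreasing, where either phase may be absent.

\begin{theorem}[Shape and minimal length of the outbreak]\label{thm:outbreak}
Consider the model~\eqref{eq:sir} over a strongly connected digraph, with $\delta:=R(0)-1>0$.
\begin{enumerate}
\item Let $v_\tau$ be a left Perron vector of $\diag(s(\tau))K$. Then $v_\tau^\top x(t)$ is strictly increasing on $[0,\tau]$ and strictly decreasing on $[\tau,\infty)$.
\item There is a vector $c>0$ for which $c^\top x(t)$ is unimodal from every initial condition if and only if $K$ has rank one.
\item Let $u$ and $v$ be right and left Perron vectors of $\diag(s(0))K$. Then
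\[
\tau\ge\frac1\delta\log\Big(1+\frac{\delta\log R(0)}{\eta R(0)}\Big),
\qquad\text{where }\ \eta=\frac{v^\top x(0)}{v^\top u}\max_i\frac{u_i}{s_i(0)} .
\]
\end{enumerate}
\end{theorem}

Statement (i) refines the computation in the proof of~\cite[Theorem~7]{MMZB} by taking the weights exactly at the threshold. The ``if'' part of statement (ii) is due to Alutto et al.~\cite{ACCF}.

\begin{proof}
(i) Since $R(\tau)=1$, we have $\frac{d}{dt}v_\tau^\top x=v_\tau^\top\diag(s(t)-s(\tau))Kx$. This is positive for $0<t<\tau$ and negative for $t>\tau$.

(ii) If $K=ab^\top$ with $a,b\gg0$, then $\frac{d}{dt}b^\top x=(R(t)-1)b^\top x$, so $c=b$ works. Conversely, suppose that $c$ works. Take $s\in(0,1)^n$ such that $B=\diag(s)K$ has $\lmax(B)>1$. Start from $s(0)=s$ and $x(0)=he_j$. As $h\to0$, the function $c^\top x(t)/h$ converges pointwise to $f(t)=c^\top e^{(B-I)t}e_j$. Unimodality gives $f(t)\ge\min\{f(0),f(t')\}$ for $0<t<t'$. By the Perron--Frobenius theorem, $f(t')\to\infty$ as $t'\to\infty$. Hence $\dot f(0)\ge0$ for each $j$, that is, $c^\top B\ge c^\top$.

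By continuity, this inequality also holds when $s\in(0,1)^n$ and $\lmax(B)=1$. Multiplying by the right Perron vector then shows that $c^\top B=c^\top$, and so $c\gg0$. Since $\lmax(K)\ge R(0)>1$, every $s'$ near $\one$ is a multiple of such an $s$. Thus the linear map $s'\mapsto K^\top\diag(c)s'$ sends an open set into the line spanned by $c$, and $K$ has rank one.

(iii) Since $s(t)\le s(0)$, we have $v^\top x(t)\le e^{\delta t}v^\top x(0)$. With $p_i=u_iv_i/(v^\top u)$, it follows that
\[
\sum_ip_i(Kx)_i\le\frac{\max_i u_i/s_i(0)}{v^\top u}\;v^\top\diag(s(0))Kx\le\eta R(0)e^{\delta t}.
\]
The second inequality of Lemma~\ref{lem:FK}, with $h_i=s_i(\tau)/s_i(0)$, now gives
$0=\log R(\tau)\ge\log R(0)-\eta R(0)(e^{\delta\tau}-1)/\delta$. Solving for $\tau$ proves the claim.
\end{proof}

\begin{theorem}[Threshold time from a localized infection]\label{thm:source}
Consider the model~\eqref{eq:sir} over a strongly connected digraph of diameter $D\ge1$. Define
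\[
b=\min_{i,j:\,K_{ij}>0}s_i(0)\min\{1,K_{ij}\},\qquad \eps_0=(b/e^2)^D\max_jx_j(0).
\]
\begin{enumerate}
\item We have $x(D)\ge\eps_0\one$, and hence $\tau\le D+L\sqrt{2/\eps_0}$.
\item If $d>1$, then $\tau\le c_d\log(1/\eps_0)$, where $c_d$ depends only on $d$.
\item Let $x(0)=e_1/2$ and $r(0)=0$. The supremum of $\tau$ over all connected undirected unweighted graphs with $n$ nodes, and over all values of $\beta/\gamma$, is $n^{(1/2+o(1))n}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

By statement (i), Theorems~\ref{thm:main} and~\ref{thm:decay} apply to every trajectory restarted at time $D$, with $\eps=\eps_0$. Statement (iii) shows that no network-independent bound is possible when only one node is infected initially.

\begin{proof}
(i) The functions $f_i=C_i(y)=x_i+y_i$ are nondecreasing and at most $1$, and $y_i(t)=\int_0^te^{-(t-t')}f_i(t')\,dt'$. Therefore
\begin{equation}\label{eq:f}
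y_i(t+1)\ge(1-e^{-1})f_i(t),\qquad x_i(t)\ge e^{-t}f_i(t).
\end{equation}
Suppose $K_{ij}>0$. Using $1-e^{-q}\ge(1-e^{-1})q$ on $[0,1]$ and $(1-e^{-1})^2>e^{-1}$, we obtain
\[
f_i(t+1)\ge s_i(0)\big(1-e^{-\min\{1,K_{ij}\}\,y_j(t+1)}\big)\ge(b/e)f_j(t).
\]
Iterating along shortest paths gives $f_i(D)\ge(b/e)^D\max_jx_j(0)$ for all $i$. By~\eqref{eq:f}, $x(D)\ge\eps_0\one\ge\eps_0s(D)$. Now apply Theorem~\ref{thm:main}(ii) from time $D$.

(ii) By~\eqref{eq:f}, $y(D+1)\ge(\eps_0/2)\one$. Lemma~\ref{lem:range} thus applies with $\eps=0$, $t_0=D+1$, and $w_0=\frac12\min\{\eps_0,\log d\}$. Here $de^{-w_0}\ge\sqrt d$ and $\eps'\ge(1-d^{-1/2})w_0>0$. Lemma~\ref{lem:scalar}(ii) yields
\[
\tau\le D+1+\frac4{\log d}\arsinh\frac{\log d}{\sqrt{8\eps'}} .
\]
The claim follows because $w_0\ge\frac12\eps_0\min\{1,\log d\}$ and $\log(1/\eps_0)\ge2D\ge2$.

(iii) If $\tau>0$, then $\beta/\gamma>1/n$, so $b\ge1/(2n)$ and $\eps_0\ge\frac12(2e^2n)^{-n}$. Statement (i) gives the upper bound.

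For the lower bound, let $n$ be large and $m=\lceil n/\log n\rceil$. Take the union of the path $1,2,\dots,n-m+1$ and the clique on the last $m$ nodes. Let $v$ be the left Perron vector of $\diag(s(0))A$ with $\max_iv_i=1$, and let $\mu$ be its eigenvalue. The clique gives $\mu\ge m-1$. Since $A$ is symmetric, $u=\diag(s(0))v$ is a right Perron vector. Then $v^\top u\ge1/2$, so $\eta\le v_1$ in Theorem~\ref{thm:outbreak}(iii), for every value of $\beta/\gamma$.

For $i\le n-m$ we have $\mu v_i\le v_{i-1}+v_{i+1}$, with $v_0=0$. Hence $\mu\max_{i\le j}v_i\le2\max_{i\le j+1}v_i$ for $j\le n-m$, and
\[
\eta\le v_1\le h:=\big(2/(m-1)\big)^{n-m}\le1 .
\]
Choose $\beta/\gamma$ so that $\delta=R(0)-1=\sqrt h$. Then $\log R(0)/R(0)\ge\delta/4$, and Theorem~\ref{thm:outbreak}(iii) gives $\tau\ge h^{-1/2}\log(5/4)=n^{(1/2-o(1))n}$.
\end{proof}

\section{Convergence to the Asymptotic State}\label{sec:decay}
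For $\eps>0$, let $\kappa\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:kappa}
(1+\eps)(1-\kappa)e^{\kappa}=1,\qquad\text{equivalently,}\qquad
\int_0^\kappa\frac{k}{1-k}\,dk=\log(1+\eps).
\end{equation}
As $\eps\to0$ we have $\eps=\kappa^2/2+O(\kappa^3)$, so $\kappa\sim\sqrt{2\eps}$.

\subsection{Scalar SIR model}
Let $g(a)=\eps+1-e^{-a}$ be the nonlinearity in~\eqref{eq:scalar}. Concavity gives $g(\theta a)\ge\theta g(a)$ for $\theta\in[0,1]$. We need an improvement that is uniform in $a$.

\begin{lemma}[Uniform concavity estimates]\label{lem:concave}
Let $a\ge0$.
\begin{enumerate}
\item We have $ae^{-a}\le(1-\kappa)g(a)$, with equality at $a=\kappa$.
\item Let $\theta=\tanh^2\xi$ with $\xi\ge0$. Then $g(\theta a)\ge\psi g(a)$, both for $\psi=\theta+\kappa\sqrt\theta(1-\theta)$ and for $\psi=\tanh^2(\xi+\kappa/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:kappa}, $(1-\kappa)g(a)e^a=e^{a-\kappa}-1+\kappa\ge a$, with equality at $a=\kappa$.

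(ii) By continuity we may assume $\xi>0$, so that $0<\theta<\psi<1$. Put $\ell=\log(1+\eps)$ and $q=e^{-\ell-a}$. The claim is equivalent to $1-\psi+\psi q\ge q^\theta e^{-(1-\theta)\ell}$. The inequality of arithmetic and geometric means gives
\[
1-\psi+\psi q\ge\Big(\frac{1-\psi}{1-\theta}\Big)^{1-\theta}\Big(\frac{\psi q}{\theta}\Big)^{\theta}=q^\theta e^{-J},
\qquad J=\int_\theta^\psi\frac{z-\theta}{z(1-z)}\,dz .
\]
It remains to show that $J\le(1-\theta)\ell$. For the first value of $\psi$, substitute $z=\theta+k\sqrt\theta(1-\theta)$ and use~\eqref{eq:kappa}:
\[
J=(1-\theta)\int_0^\kappa\frac\theta z\,\frac{k}{1-k\sqrt\theta}\,dk\le(1-\theta)\ell .
\]
For the second, substitute $z=\tanh^2(\xi+k/2)$. Then $dz/dk=\sqrt z(1-z)$, and so $z-\theta\le k\sqrt z(1-\theta)$. Hence
$J=\int_0^\kappa(z-\theta)z^{-1/2}\,dk\le(1-\theta)\kappa^2/2\le(1-\theta)\ell$.
\end{proof}

\subsection{Network SIR model}
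Mei et al.~\cite[Theorem~8]{MMZB} compute $s(\infty)$ by iterating the map
\[
H_i(s)=s_i(0)\exp\big((K(s-\one+r(0)))_i\big).
\]
The next theorem controls both the trajectory and this iteration.

\begin{theorem}[Network-independent convergence rate]\label{thm:decay}
Consider the model~\eqref{eq:sir} over a strongly connected digraph, with $x(0)\ge\eps s(0)$ for some $\eps>0$.
\begin{enumerate}
\item We have $R(\infty)\le1-\kappa$ and, for every node $i$ and all $t\ge0$,
\begin{equation}\label{eq:sech}
\frac{r_i(\infty)-r_i(t)}{r_i(\infty)-r_i(0)}\le\sech^2\frac{\kappa t}2 .
\end{equation}
In particular, $x_i(t)+s_i(t)-s_i(\infty)\le\sech^2(\kappa t/2)\le4e^{-\kappa t}$.
\item If $0\le s^0\le\one-r(0)$ and $s^{k+1}=H(s^k)$, then $\|s^k-s(\infty)\|_\infty\le\sech^2(\kappa k/2)$ for all $k\ge0$.
\item For every $\eps$ there is a scalar epidemic with $x(0)=\eps s(0)$, $R(\infty)=1-\kappa$, and $x(t)\ge x(0)e^{-\kappa t}$.
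\item Fix $\xi>0$ and let $t=2\xi/\kappa$. As $\eps\to0$, the supremum of the left-hand side of~\eqref{eq:sech}, over all networks, nodes, and initial conditions with $x(0)\ge\eps s(0)$, tends to $\sech^2\xi$.
\end{enumerate}
\end{theorem}

In~\cite{KM}, a $\sech^2$ curve approximates the removal rate of one homogeneous population. Here it is an exact upper bound on the share of removals still to come, at every node of every network.

\begin{proof}
We have $C_i(z)=\big(x_i(0)-\eps s_i(0)\big)+s_i(0)g((Kz)_i)$, and the first term is nonnegative. Therefore, for both pairs $(\theta,\psi)$ in Lemma~\ref{lem:concave}(ii),
\begin{equation}\label{eq:Cconc}
C(\theta z)\ge\psi\,C(z)\qquad\text{for all }z\ge0 .
\end{equation}

(i) Let $a=Ky^*$. By Lemma~\ref{lem:concave}(i),
$(\diag(s(\infty))Ky^*)_i=s_i(0)a_ie^{-a_i}\le(1-\kappa)y_i^*$.
Since $y^*\gg0$, this gives $R(\infty)\le1-\kappa$.

The function $\theta(t)=\tanh^2(\kappa t/2)$ satisfies $\theta(0)=0$ and $\dot\theta=\kappa\sqrt\theta(1-\theta)$. By~\eqref{eq:Cconc}, $C(\theta y^*)-\theta y^*\ge\dot\theta y^*$. Comparison gives $y(t)\ge\theta(t)y^*$, which is~\eqref{eq:sech}. The last assertion holds because $r(\infty)-r(t)=x(t)+s(t)-s(\infty)$ and $y^*\le\one$.

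(ii) Put $z^k=\one-r(0)-s^k$, so that $z^{k+1}=C(z^k)$. Let $\theta_k=\tanh^2(\kappa k/2)$. We claim that $z^k\ge\theta_ky^*$ and $y^*\ge\theta_kz^k$. This is trivial for $k=0$. It passes from $k$ to $k+1$ on applying $C$ and using~\eqref{eq:Cconc}. Both $z^k$ and $y^*=\one-r(0)-s(\infty)$ lie in $[0,1]^n$, so $\|z^k-y^*\|_\infty\le1-\theta_k$. In particular, $y^*$ is the only fixed point of $C$ between $0$ and $\one-r(0)$.

(iii) Take $\rho=(1-\kappa)e^\kappa$ in~\eqref{eq:scalar}. Lemma~\ref{lem:concave}(i) gives $\rho g(\kappa)=\kappa$. Hence $w(\infty)=\kappa$ and $R(\infty)=1-\kappa$, and so $\dot x=(R-1)x\ge-\kappa x$.

(iv) Fix $\delta>0$. The constants in $O(\cdot)$ below depend only on $\xi$ and $\delta$. Let $N=\lceil2(\xi+\delta)/\kappa\rceil$, and define
\[
\vartheta_j=\tanh^2\big(\delta+(1+\delta)j\kappa/2\big)\quad(0\le j\le N),\qquad
\alpha_0=1,\qquad \alpha_j=\kappa/\sqrt{\vartheta_{j-1}}\quad(1\le j\le N).
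\]
Consider the directed cycle on the nodes $0,\dots,N$, with indices modulo $N+1$, and with
\[
K_{j,j-1}=\frac{(1+\eps)\alpha_j}{g(\alpha_{j-1})},\qquad s(0)=\frac{\one}{1+\eps},\qquad x(0)=\eps s(0).
\]
The vector with entries $g(\alpha_j)/(1+\eps)$ is a fixed point of $C$ in $[0,1]^{N+1}$, so it equals $y^*$. The ratios $\theta_j(t)=y_j(t)/y_j^*\in[0,1]$ therefore satisfy
\[
\theta_j(t)=\int_0^te^{-(t-t')}\phi_j(\theta_{j-1}(t'))\,dt',\qquad \phi_j(\theta)=g(\alpha_j\theta)/g(\alpha_j).
\]

Let $j\ge1$ and $\vartheta=\vartheta_{j-1}$. Then $\kappa\le\alpha_j\le\kappa\coth\delta$, and Taylor expansion gives $g(\alpha_j)=\alpha_j(1+O(\kappa))$ and
\[
g(\vartheta\alpha_j)-\vartheta g(\alpha_j)=(1-\vartheta)\big(\eps+\vartheta\alpha_j^2/2\big)+O(\kappa^3)=(1-\vartheta)\kappa^2+O(\kappa^3).
\]
Consequently
\[
\phi_j(\vartheta)=\vartheta+\kappa\sqrt\vartheta(1-\vartheta)+O(\kappa^2),\qquad\text{while}\qquad
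\vartheta_j=\vartheta+(1+\delta)\kappa\sqrt\vartheta(1-\vartheta)+O(\kappa^2).
\]
All $\vartheta_j$ lie in a compact subset of $(0,1)$ that does not depend on $\kappa$. Hence, for small $\kappa$, we have $\phi_j(\vartheta_{j-1})\le\vartheta_j$ for all $j\ge1$. Also $0\le\phi_j'\le\Lambda$ on $[0,1]$, with $\Lambda=1+O(\kappa)$.

The functions $E_j=\max\{\theta_j-\vartheta_j,0\}$ thus satisfy $E_0\le1$ and $E_j(t)\le\Lambda\int_0^te^{-(t-t')}E_{j-1}(t')\,dt'$. It follows that $E_N(t)\le\Lambda^N\,\mathbb P(Z\le t)$, where $Z$ is a sum of $N$ independent exponential variables of mean one. Here $\Lambda^N=O(1)$, and Chebyshev's inequality gives $\mathbb P(Z\le2\xi/\kappa)\le N(2\delta/\kappa)^{-2}=O(\kappa)$. Therefore
\[
\limsup_{\eps\to0}\theta_N(2\xi/\kappa)\le\tanh^2\big(\delta+(1+\delta)(\xi+\delta)\big).
\]
The left-hand side of~\eqref{eq:sech} at node $N$ is $1-\theta_N$. Letting $\delta\to0$ and using (i) completes the proof.
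\end{proof}

\section{More General Recovery and Infectivity}\label{sec:ext}
We finally relax the assumption of a common exponential infectious period. The symbol $*$ denotes convolution on $[0,t]$, and $R(t)=\lmax(\diag(s(t))K)$ as before.

\begin{theorem}[Extensions of the bounds]\label{thm:ext}
Let the digraph be strongly connected, and let $\eps>0$.
\begin{enumerate}
\item (node-dependent recovery) Let $\Gamma=\diag(\gamma_1,\dots,\gamma_n)$, with the time unit chosen so that $\min_i\gamma_i=1$. Consider
\[
\dot s=-\beta\diag(s)Ax,\qquad \dot x=\beta\diag(s)Ax-\Gamma x,\qquad \dot r=\Gamma x,
\]
with $x(0)\ge\eps s(0)$. Then Theorem~\ref{thm:main}(i)--(ii) and Theorem~\ref{thm:decay}(i) hold with $K=\beta A\Gamma^{-1}$.
\item (age of infection) Let $\varphi$ be a continuous probability density on $[0,\infty)$. Let $(s,x)$ be a continuous nonnegative solution of
\[
\dot s=-\diag(s)Kx,\qquad x=\varphi\,x^0-\varphi*\dot s,\qquad x^0\ge\eps s(0)\gg0 .
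\]
Then $R(t)\le\sup_{0<\rho\le R(0)}\rho e^{-w_\rho(t)}$, where $w_\rho$ solves the corresponding scalar model $w_\rho=\rho\,\varphi*g(w_\rho)$.
\end{enumerate}
\end{theorem}

In statement (ii), $x_i$ is the total infectivity of node $i$, and $x^0_i$ is the fraction newly infected at time zero. This setting includes the network SEIR model with common rates, started from exposed individuals.

\begin{proof}
(i) We still have $s_i=s_i(0)e^{-(Ky)_i}$ and $x=C(y)-y\ge0$. Now $\dot y=\Gamma(C(y)-y)\ge C(y)-y$, so $y$ dominates the solution of~\eqref{eq:cum} that starts at $0$. Being monotone and bounded, $y$ converges to a fixed point of $C$ between $0$ and $\one-r(0)$, which must be $y^*$. Thus $R(t)$ and $r(\infty)-r(t)$ are bounded by their values in the model~\eqref{eq:sir}.

(ii) Fix $T$, and define $G$, $k$, $Q$, $Y$, $U$, and $\hat\rho$ as in Lemma~\ref{lem:avg} and its proof. Inequalities~\eqref{eq:FKK}, \eqref{eq:Q}, and~\eqref{eq:Qlow} do not use the equation for $x$. They remain valid, and so does $\hat\rho\le R(0)$. In place of~\eqref{eq:Y}, H\"older's inequality with exponents $1/p_i$ gives
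\[
G(x)\ge\varphi\,G(x^0)+\varphi*\big(G(s)G(Kx)\big).
\]
Multiplying by $k$ and using~\eqref{eq:FKK} and~\eqref{eq:Qlow}, we obtain on $[0,T]$
\[
\dot U\ge\eps Q(0)\varphi+\varphi*(QY)\ge\hat\rho\,\big(\eps\varphi+\varphi*(e^{-U}\dot U)\big).
\]
Integration yields $U\ge\hat\rho\,\varphi*g(U)$. Since $0\le g'\le1$ on $[0,\infty)$, the function $E=\max\{w_{\hat\rho}-U,0\}$ satisfies $E\le\hat\rho\,\varphi*E$. By Gr\"onwall's inequality, $E=0$ on $[0,T]$. Hence $R(T)=\hat\rho e^{-U(T)}\le\hat\rho e^{-w_{\hat\rho}(T)}$.
\end{proof}

\section{Conclusion}\label{sec:concl}
When every node starts with an infected-to-susceptible ratio of at least $\eps$, the scalar SIR model determines the worst case over all networks of the reproduction number, the threshold time, and the decay exponent. Every node then approaches its limit at least as fast as an explicit $\sech^2$ curve. For a localized initial infection, these bounds apply after a delay equal to the diameter, with a value of $\eps$ that depends on the network. Our proof that the full $\sech^2$ profile is optimal uses directed cycles and the limit $\eps\to0$. We have not determined the exact worst-case profile for fixed $\eps$.

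\end{document}
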